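# OPTIMAL CONTROL IN POLYGONS WITH MANY CORNERS AND HOLES: SHARP GROWTH OF THE ERROR CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained control problem for the 2-d Poisson equation is discretized with piecewise constant controls, linear finite elements and a post-processing step. For a polygon with one reentrant corner, graded meshes with $N$ elements are known to give errors of order $1/N$. We determine how the best constant grows with the complexity of the polygon, assuming bounded diameter and interior angles bounded away from zero. With $k$ holes and $m$ reentrant corners, data-independent meshes give $L^2$-errors of at most $C(k+\log m)^2/N$ in control, state and adjoint state, for all sufficiently large $N$. For simply connected polygons of fixed Lipschitz character the factor drops to $\log m$. Examples show that, for the sum of the three errors, no choice of triangulations reduces the order of either factor.

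**Key words.** Linear-quadratic optimal control, non-convex domains, mesh grading, lower bounds, torsion function, harmonic measure.

**AMS subject classifications.** 49M25, 65N15, 65N30, 65N50

## 1. Introduction

We study the discretization of the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2,\qquad U_{\rm ad}:=\{u\in L^2(\Omega):\ a\le u\le b\},\tag{1.1}$$

in which the state $y=Su$ solves

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega.\tag{1.2}$$

The data are $y_d\in L^2(\Omega)$ and real numbers $\nu>0$ and $a<b$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Throughout, $\Omega$ is a polygonal Lipschitz domain in the disc $B(0,2)$, with at most $k\ge0$ holes and at most $m\ge2$ reentrant corners.

In convex domains, second order convergence was obtained by Hinze [14] with a variational discretization and by Meyer and Rösch [16] with a post-processing of piecewise constant controls. Apel, Rösch, and Winkler [2] carried the post-processing over to a polygon with one reentrant corner, using the graded meshes known from boundary value problems [3]. In terms of the number $N$ of elements, their $L^2$-error bound is $C/N$. Maximum norm estimates followed in Apel, Rösch, and Sirch [1], and adaptive meshes were analyzed by Gong and Yan [11].

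Since corner singularities are local, the order $1/N$ persists for any fixed number of corners. Localization does not tell us what happens to the constant. For the state equation in convex polygons, it depends on the domain only through the diameter. Beyond that class, the Besov regularity of Dahlke and DeVore [8] gives a nearly optimal order on Lipschitz domains. On the other hand, Jerison and Kenig [15] found a $C^1$ domain where the second derivatives of a solution are not integrable. These results do not determine the dependence on $m$ and $k$, and we know of no published result that does.

In this paper we find that dependence. For the best meshes and large $N$, the worst-case value of $N$ times the total error has the following order, provided the interior angles stay away from zero.

| Class of polygons | Order of the constant |
|---|---|
| simply connected, fixed Lipschitz character | $\log m$ |
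| simply connected | $\log^2 m$ |
| at most $k\le m/3$ holes | $(k+\log m)^2$ |
| any number of holes | $m^2$ |

The lower bound in the first row is attained by polygons that are star-shaped with respect to $B(0,1/2)$. All lower bounds hold for arbitrary triangulations, including anisotropic and data-dependent ones. In the simply connected examples every angle tends to $\pi$, so the singular exponents that govern the grading in [2] do not detect the loss. The meshes for the upper bounds are defined through global quantities, in general the torsion function and harmonic measure. We treat only the Laplacian, and we do not quantify how large $N$ must be in the upper bounds.

Section 2 provides weighted regularity estimates with explicit dependence on $m$ and $k$. The discretization and the main results are in Section 3. Section 4 supplies the finite element tools, Section 5 proves the upper bounds, and Section 6 constructs the examples.

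The letters $C$ and $c$ stand for positive generic constants. They may depend on $\nu,a,b$ and on the mesh angle $\theta$ introduced below. Unless stated otherwise, they do not depend on $\Omega,m,k,N$ or $y_d$.

## 2. Regularity

Let $Z$ be a nonempty set of at most $m$ vertices that contains all reentrant corners, and put

$$\rho(x):=\operatorname{dist}(x,Z),\qquad d(x):=\operatorname{dist}(x,\Gamma).$$

Every hole carries at least three points of $Z$. Functions on $\Omega$ are extended by zero, and second derivatives are taken in $\Omega$ only.

For $f\in L^2(\Omega)$ the function $y=Sf$ is continuous. Comparison with the Green function of $B(0,2)$ and the Friedrichs inequality give

$$\|y\|_{L^\infty(\Omega)}+\|\nabla y\|\le C\|f\|.\tag{2.1}$$

We take two facts from Grisvard [12, Chap. 4]. The first is that $\|D^2v\|=\|\Delta v\|$ for $v\in H^2(\Omega)\cap H^1_0(\Omega)$. The second, valid because all singular exponents exceed $1/2$, is

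$$\int_\Omega\big(\rho|D^2y|^2+\rho^{-1}|\nabla y|^2+\rho^{-3}y^2\big)\le C_\Omega\|f\|^2,\tag{2.2}$$

with a constant that depends on $\Omega$. We shall replace the power of $\rho$ by a weight for which the constants can be tracked.

**Definition 2.1.** Let $A_1,A_2\ge1$. A function $w\ge1$, locally Lipschitz on $\bar\Omega\setminus Z$, is an *$(A_1,A_2)$-weight* if

$$\int_\Omega w\le A_1,\qquad \int_\Omega\frac{|D^2Sf|^2}{w}\le A_2\|f\|^2\quad\text{for all }f\in L^2(\Omega).$$

**Lemma 2.2.** *Let $x\in\Omega$, $0<r\le\rho(x)/4$ and $B=B(x,r)$. Then $y=Sf$ satisfies*

$$\|D^2y\|_{L^2(B\cap\Omega)}\le C\big(\|f\|_{L^2(2B)}+r^{-1}\|\nabla y\|_{L^2(2B)}\big).$$

*Proof.* If $\frac32B\subset\Omega$, let $y_0$ be the mean of $y$ over $2B$. Otherwise let $y_0=0$. In that case a component of $\mathbb R^2\setminus\Omega$ meets $\frac32B$. It is unbounded or contains a point of $Z$, so $y$ has a zero on every circle about $x$ with radius in $[\frac32r,2r]$.

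In both cases Poincaré's inequality gives $\|y-y_0\|_{L^2(2B)}\le Cr\|\nabla y\|_{L^2(2B)}$. Now apply $\|D^2v\|=\|\Delta v\|$ to $v=\chi(y-y_0)$, where the cut-off function $\chi$ equals one on $B$ and is supported in $\frac32B$. ∎

Let $\tau:=S1$ be the torsion function. We have $0<\tau\le1$ in $\Omega$, and $\Delta\tau\ge-1$ in the whole plane in the sense of distributions.

**Lemma 2.3.** *For all $t>0$ and $f\in L^2(\Omega)$,*

$$\int_{\{\tau\le t\}}|\nabla Sf|^2\le Ct\|f\|^2.$$

*Proof.* By density we may assume that $f$ is bounded. Put $y=Sf$, $g=S(f^2)$ and $\zeta=e^{-\tau/t}$. The Cauchy–Schwarz inequality for the Green kernel gives $y^2\le\tau g$, hence $\zeta y^2\le tg$. Testing the equation for $y$ with $\zeta^2y$ and using Young's inequality, we get

$$\int\zeta^2|\nabla y|^2\le2\int\zeta^2|yf|+\frac4{t^2}\int\zeta^2y^2|\nabla\tau|^2\le t\|f\|^2+4\int\zeta g\Big(1+\frac{|\nabla\tau|^2}t\Big).$$

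Test the equation for $\tau$ with $\zeta g$, and then the equation for $g$ with $t(1-\zeta)$. This yields

$$\int\zeta g\Big(1+\frac{|\nabla\tau|^2}t\Big)=\int\zeta\,\nabla\tau\cdot\nabla g=t\int(1-\zeta)f^2\le t\|f\|^2.$$

Finally, $\zeta\ge e^{-1}$ on $\{\tau\le t\}$. ∎

Choose one point $z_l\in Z$ on each hole and split the domain into

$$W_l:=\{x\in\Omega:\ |x-z_l|\le2d(x)\},\qquad \Omega':=\Omega\setminus\bigcup_lW_l .$$

The set $\Omega'$ is responsible for the logarithm, and each $W_l$ contributes a bounded amount.

**Lemma 2.4.** *There is a function $w_0\ge1$, locally Lipschitz on $\bar\Omega\setminus Z$, with*

$$\int_\Omega w_0\le C\log m,\qquad\int_{\Omega'}\frac{|D^2Sf|^2}{w_0}\le C\log m\,\|f\|^2\quad\text{for all }f\in L^2(\Omega).$$

*Proof.* By Vitali's lemma, $\Omega'$ is covered by discs $B_i=B(x_i,\rho_i/4)$ with $x_i\in\Omega'$ and $\rho_i=\rho(x_i)$, such that the discs $\frac15B_i$ are disjoint. Since $\rho$ is comparable to $\rho_i$ on $2B_i$, the discs $2B_i$ have bounded overlap and are locally finite away from $Z$. For $j\ge0$ let

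$$I_j:=\{i:\ 2^{-j-1}<\sup\nolimits_{2B_i}\tau\le2^{-j}\}.$$

We claim that

$$\#I_j\le C\min\{2^j,\ m^2(j+1)\}.\tag{2.3}$$

Fix $i\in I_j$. Let $\xi\in\Gamma$ be nearest to $x_i$, let $K$ be the component of $\mathbb R^2\setminus\Omega$ containing $\xi$, and put $r=\max\{d(x_i),\rho_i/2\}\le\rho_i$. Either $K$ is unbounded, or it contains some $z_l$, and then $|x_i-z_l|\ge2r$. Thus $K$ meets every circle about $x_i$ with radius in $[r,2r]$.

For the first bound in (2.3), put $t=2^{-j-1}$ and $v=\min\{\tau,t\}$. Then $\|\nabla v\|^2=\int_\Omega v\le Ct$. By comparing areas, at most $C/t$ indices satisfy $\rho_i^2>t/2$.

Suppose that $\rho_i^2\le t/2$. As $\tau+|\cdot-x_i|^2/4$ is subharmonic, the maximum of $\tau$ on each of the above circles is at least $t-r^2\ge t/2$. Its minimum there is zero. Integrating over the circles gives

$$\int_{B(x_i,2r)}|\nabla v|\ge rt/2 .$$

We now use the uncentered maximal function $\mathcal M$, as in the proof of pointwise Hardy inequalities [13]. We have $\mathcal M|\nabla v|\ge ct/\rho_i$ on $B_i$, and hence $\int_{B_i}(\mathcal M|\nabla v|)^2\ge ct^2$. Since $\mathcal M$ is bounded on $L^2(\mathbb R^2)$, there are at most $C/t$ such indices.

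For the second bound we use Beurling's estimate [10, Chap. III]: a continuous subharmonic function on $\bar B(\xi,R)$ that is at most one, and nonpositive on a closed set meeting every circle about $\xi$ of radius at most $R$, is at most $2(|x-\xi|/R)^{1/2}$ at $x$.

Put $D=\min\{\operatorname{diam}K,4\}$, so that $\rho_i\le2D$. For $R\le D/2$, the estimate applies to $\tau-(R^2-|\cdot-\xi|^2)/4$ and gives

$$\tau(x)\le R^2/4+2(|x-\xi|/R)^{1/2}.$$

This inequality is trivial for $|x-\xi|>R$. With $R=\frac D2(\rho_i/2D)^{1/3}$ we obtain $\sup_{2B_i}\tau\le C(\rho_i/D)^{1/3}$. Consequently $c\,8^{-j}D\le\rho_i\le2D$.

There are at most $m$ choices for $K$, at most $m$ choices for a point of $Z$ nearest to $x_i$, and then at most $C(j+1)$ dyadic ranges for $\rho_i$. Each combination is shared by a bounded number of discs. This proves (2.3).

Let $\gamma_j^2:=\min\{1,m^2(j+1)2^{-j}\}$. Then $\#I_j\le C2^j\gamma_j^2$ and $\sum_j\gamma_j\le C\log m$. Take smooth functions $0\le\chi_i\le1$ that equal one on $B_i$ and are supported in $2B_i$, and define

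$$w_0:=1+\sum_{j\ge0}\sum_{i\in I_j}\frac{2^{-j}}{\gamma_j\rho_i^2}\,\chi_i .$$

Its integral is at most $C+C\sum_j\gamma_j$. By Lemmas 2.2 and 2.3,

$$\int_{\Omega'}\frac{|D^2Sf|^2}{w_0}\le C\|f\|^2+C\sum_j\gamma_j2^j\int_{\{\tau\le2^{-j}\}}|\nabla Sf|^2\le C\log m\,\|f\|^2.\qquad∎$$

**Proposition 2.5.** *There is an $(A_1,A_2)$-weight with $A_1=A_2=C(k+\log m)$.*

*Proof.* Let $\omega^x$ be the harmonic measure of $\Omega$ with pole $x$. For $g\in L^1(\Omega)$ define the measure $\mu_g:=\int_\Omega g(x)\,\omega^x\,dx$ on $\Gamma$. The representation of the Green function by harmonic measure gives $Sf=U-V$, where $U$ and $V$ are the logarithmic potentials of $f$ and $\mu_f$. We have

$$\|D^2U\|\le\|f\|,\qquad |D^2V(x)|\le C\int_\Gamma|x-\xi|^{-2}\,d\mu_{|f|}(\xi).$$

Fix $l$ and put

$$G(x,\xi):=(|x-z_l|+|\xi-z_l|)^{-2},\qquad L(x):=\log\frac{12}{|x-z_l|}.$$

Then $L\ge1$ on $\bar\Omega$ and $\int_\Omega G(x,\xi)\,dx\le2\pi L(\xi)$. Since $L$ is superharmonic, $\int_\Gamma L\,d\omega^x\le L(x)$. Therefore

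$$\int_\Omega\int_\Gamma G(x,\xi)\,d\mu_g(\xi)\,dx\le2\pi\int_\Omega Lg\qquad\text{for }g\ge0.\tag{2.4}$$

Define $w_l(x):=\int_\Gamma G(x,\xi)\,d\mu_L(\xi)$. This function is locally Lipschitz away from $z_l$, and (2.4) gives $\int_\Omega w_l\le2\pi\|L\|^2\le C$.

For $x\in W_l$ and $\xi\in\Gamma$ we have $|x-z_l|+|\xi-z_l|\le5|x-\xi|$. Writing $|f|=L^{1/2}\cdot|f|L^{-1/2}$ and using the Cauchy–Schwarz inequality, we find

$$|D^2V(x)|^2\le Cw_l(x)\int_\Gamma G(x,\xi)\,d\mu_{f^2/L}(\xi)\qquad\text{for }x\in W_l .$$

A second application of (2.4) gives $\int_{W_l}|D^2V|^2/w_l\le C\|f\|^2$. Together with Lemma 2.4, this shows that $w=w_0+\sum_lw_l$ is the required weight. ∎

By the Lipschitz character of $\Omega$ we mean the number, size and Lipschitz constants of its boundary charts.

**Proposition 2.6.** *If $\Omega$ is simply connected, there is an $(A_1,A_2)$-weight with $A_1=C\log m$ and $A_2=C$, where $C$ depends on the Lipschitz character.*

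*Proof.* With a constant of this kind, $y=Sf$ satisfies

$$\sup_{r>0}\frac1r\int_{\{d<r\}}|\nabla y|^2+\int_\Omega d\,|D^2y|^2\le C\|f\|^2.\tag{2.5}$$

To see this, write $y=U-V$ as above. For $U$, the estimate follows from $\|U\|_{H^2(B(0,3))}\le C\|f\|$ and the trace theorem. The function $V$ is harmonic with $\|V\|_{H^1(\Gamma)}\le C\|f\|$. By the solution of the regularity problem [21], the nontangential maximal function of $\nabla V$ is bounded in $L^2(\Gamma)$ by $C\|V\|_{H^1(\Gamma)}$. The square of this norm controls the first term in (2.5) directly. It controls the second term by Dahlberg's area integral estimate [7], applied to $\nabla V$.

Define

$$w:=1+(d+m^{-2})^{-1}+m^{-1}\rho^{-3/2}.$$

The middle term corresponds to the boundary concentrated meshes used by Pfefferer and Winkler [17], with the refinement stopped at distance $m^{-2}$. From $|\{d<r\}|\le Cr$ and $\int_\Omega\rho^{-3/2}\le Cm$ we get $\int_\Omega w\le C\log m$.

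Put $r_j=2^{-j}m^{-2}$. On $\{d\ge r_0\}$ we have $1/w\le2d$, and (2.5) applies. The rest of $\Omega$ is covered by

$$E_0=\{d<r_0\le\rho\},\qquad E_j=\{r_j\le\rho<2r_j\}\quad(j\ge1).$$

Cover $E_j$ by discs of radius $r_j/4$, centered in $E_j$, whose doubles have bounded overlap. Lemma 2.2 and (2.5) give $\int_{E_j}|D^2y|^2\le Cr_j^{-1}\|f\|^2$. Since $1/w\le C2^{-j/2}r_j$ on $E_j$, summation over $j$ finishes the proof. ∎

## 3. Discretization and main results

Let $T_h$ be a conforming triangulation of $\Omega$, and let $h_T=\operatorname{diam}T$. No angle condition is imposed unless we say so. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and define $S_hf\in V_h$ by

$$(\nabla S_hf,\nabla v_h)=(f,v_h)\qquad\text{for all }v_h\in V_h .$$

The discrete problem is (1.1) with $S_h$ in place of $S$ and with piecewise constant controls.

Let $Q_h$ be the $L^2$-projection onto piecewise constants, and let $\Pi t=\max\{a,\min\{b,t\}\}$. The continuous and discrete solutions are characterized by

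$$\begin{aligned}\bar y&=S\bar u,&\bar p&=S(\bar y-y_d),&\bar u&=\Pi(-\bar p/\nu),\\ \bar y_h&=S_h\bar u_h,&\bar p_h&=S_h(\bar y_h-y_d),&\bar u_h&=\Pi(-Q_h\bar p_h/\nu).\end{aligned}\tag{3.1}$$

The post-processed control of [2, 16] is $\tilde u_h:=\Pi(-\bar p_h/\nu)$. We consider the total error

$$\mathcal E_h:=\|\bar u-\tilde u_h\|+\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|.$$

For the upper bounds we fix a triangulation $T_0$ of $\Omega$ with all angles at least $\theta>0$. One can always choose $T_0$ so that $\theta$ depends only on a lower bound for the interior angles of $\Omega$, see Bern, Eppstein, and Gilbert [6].

**Theorem 3.1.** *There is a number $N_0$, depending on $\Omega$, $m$, $k$ and $T_0$, such that for every $N\ge N_0$ some refinement $T_h$ of $T_0$ with at most $N$ elements satisfies*

$$\mathcal E_h\le C\,\frac{(k+\log m)^2}{N}\,(1+\|y_d\|)\qquad\text{for all }y_d\in L^2(\Omega).\tag{3.2}$$

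*The mesh is independent of $y_d,\nu,a,b$, and its angles are bounded below in terms of $\theta$. If $\Omega$ is simply connected and $C$ may also depend on its Lipschitz character, the statement holds with $\log m$ in place of $(k+\log m)^2$.*

The proof is given in Section 5. The next theorem shows that both factors have the right order.

**Theorem 3.2.** *Let $m\ge m_0$, where $m_0$ is an absolute constant, and let $0\le k\le m/3$. There exist a polygon $\Omega$ with at most $k$ holes, at most $m$ reentrant corners and no interior angle below $\pi/2$, a desired state with $\|y_d\|_{L^\infty(\Omega)}\le C$, and a number $N_1$, such that*

$$\mathcal E_h\ge c\,\frac{(k+\log m)^2}{N}\tag{3.3}$$

*for all $N\ge N_1$ and all triangulations with at most $N$ elements. There is also such an example that is star-shaped with respect to $B(0,1/2)$ and satisfies*

$$\mathcal E_h\ge c\,\frac{\log m}{N}\tag{3.4}$$

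*in place of (3.3). In the star-shaped example, and in the first example when $k=0$, one can take $N_1=m$, and the interior angles tend uniformly to $\pi$ as $m\to\infty$.*

For small $\nu$, the loss occurs in the control itself.

**Theorem 3.3.** *Let $a<0<b$ and $\nu\le10^{-3}$. The desired states in Theorem 3.2 can be chosen so that (3.3) and (3.4) hold with $\|\bar u-\tilde u_h\|$ in place of $\mathcal E_h$, on all those triangulations for which $\|\bar y-\bar y_h\|\le\|\bar y\|/100$.*

These two theorems are proved in Section 6.

## 4. Finite element approximation from above and below

We first turn a weight into a mesh.

**Lemma 4.1.** *Let $H:\bar\Omega\to(0,\infty)$ be Lipschitz with $|\nabla H|\le1$. There is a conforming refinement of $T_0$ with angles bounded below in terms of $\theta$, with $h_T\le\min_TH$ for all $T$, and with at most $C(\#T_0+\int_\Omega H^{-2})$ elements.*

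*Proof.* Divide any triangle with $h_T>\min_TH$ into four congruent triangles, and repeat until none is left. If a final triangle $T$ is not in $T_0$, its parent was divided, so $H\le4h_T$ on $T$. Hence $\int_TH^{-2}\ge c$, which bounds the number of triangles.

An edge of $T$ with hanging nodes is a union of edges of final triangles $T'\notin T_0$. On the common part, $h_T\le H\le4h_{T'}$. The nodes therefore divide $\partial T$ into segments of length at least $ch_T$. Joining the centroid of every $T$ to the nodes on its boundary gives the required mesh. ∎

**Lemma 4.2.** *Let $w$ be an $(A_1,A_2)$-weight. For all sufficiently small $h$ there is a refinement of $T_0$, with angles as in Lemma 4.1 and at most $CA_1h^{-2}$ elements, that has the following properties. Every element has diameter at most $h$, every element meeting $\{\rho\le2h^3\}$ has diameter at most $h^3$, and*

$$\sum_{T\subset\{\rho\ge h^3\}}h_T^2\|D^2Sf\|^2_{L^2(T)}\le CA_2h^2\|f\|^2,\qquad \|Sf-S_hf\|\le CA_2h^2\|f\|\tag{4.1}$$

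*for all $f\in L^2(\Omega)$.*

*Proof.* By (2.2) there is an $r_*>0$, depending on $\Omega$ and $Z$, with

$$\int_{\{\rho\le2r_*\}}\rho^{-3/2}\le1,\qquad\int_{\{\rho\le2r_*\}}\rho^{3/2}|D^2Sf|^2\le\|f\|^2\quad\text{for all }f.$$

Let $0\le\zeta\le1$ be Lipschitz, equal to one for $\rho\le r_*$ and to zero for $\rho\ge2r_*$. Put $\ell=h^3$ and

$$H:=h\big(1+\zeta(\rho+\ell)^{-3/2}+(1-\zeta)w\big)^{-1/2}.$$

On $\{\rho<r_*\}$ we have $|\nabla H|\le h\ell^{-1/4}=h^{1/4}$, and elsewhere $|\nabla H|=O(h)$. So Lemma 4.1 applies for small $h$. It gives the element count and the bounds on the diameters, because $\int_\Omega H^{-2}\le CA_1h^{-2}$, $H\le h$, and $H\le\ell$ on $\{\rho\le2\ell\}$.

By convexity of $t\mapsto1/t$, we have $H^2\le h^2\big(\zeta(\rho+\ell)^{3/2}+1/w\big)$. For $y=Sf$ this gives

$$\int_{\{\rho\ge\ell\}}H^2|D^2y|^2\le CA_2h^2\|f\|^2,$$

and the first part of (4.1) follows.

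Take a smooth $\chi$ that vanishes for $\rho\le\ell$, equals one for $\rho\ge2\ell$, and satisfies $|D^j\chi|\le C\ell^{-j}$ for $j\le2$. Let $v_h$ be the nodal interpolant of $\chi y\in H^2(\Omega)$. Then

$$\|\nabla(y-v_h)\|^2\le C\int_{\{\rho\ge\ell\}}H^2|D^2y|^2+C\int_{\{\rho\le2\ell\}}\big(|\nabla y|^2+\ell^{-2}y^2\big).$$

By (2.2) the last term is at most $CC_\Omega h^3\|f\|^2$, which is below $h^2\|f\|^2$ for small $h$. The second part of (4.1) now follows from Céa's lemma and the identity

$$((S-S_h)f,g)=(\nabla(S-S_h)f,\nabla(S-S_h)g).\qquad∎$$

For the lower bounds we identify $\mathbb R^2$ with $\mathbb C$ and use the Wirtinger derivatives $\partial,\bar\partial$. Let $\varphi\in H^1_0(\Omega)\cap C^2(\Omega)$ be real-valued. A disc $B\subset\Omega$ of radius $R$ is called *nondegenerate* for $\varphi$ if, for some $A\in\mathbb C\setminus\{0\}$,

$$|\partial^2\varphi-A|+|\bar\partial\partial\varphi|\le|A|/2\quad\text{on }B.\tag{4.2}$$

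We then put $\alpha_B:=|A|R^2$.

**Lemma 4.3.** *Let $\mathcal B$ be a family of at most $N$ disjoint nondegenerate discs. On every triangulation with at most $N$ elements,*

$$\inf_{v_h\in V_h}\|\nabla(\varphi-v_h)\|^2\ge\frac cN\Big(\sum_{B\in\mathcal B}\alpha_B\Big)^2 .$$

*Proof.* Integrating (4.2) along segments gives $|\nabla\varphi(x)-\nabla\varphi(x')|\ge|A||x-x'|$ on $B$. Let $E=T\cap B$ have positive area and centroid $x_E$. Since $\nabla v_h$ is constant on $E$,

$$\int_E|\nabla(\varphi-v_h)|^2\ge\frac1{2|E|}\int_E\int_E|\nabla\varphi(x)-\nabla\varphi(x')|^2\ge|A|^2\int_E|x-x_E|^2\ge c|A|^2|E|(\operatorname{diam}E)^2.\tag{4.3}$$

For the last step, choose $x_*\in\bar E$ with $|x_*-x_E|\ge\frac12\operatorname{diam}E$. By convexity, $x_*+\frac14(E-x_*)$ lies in $\bar E$, and its distance from $x_E$ is at least $\frac14\operatorname{diam}E$.

Let $N_B$ be the number of triangles contained in $B$. Suppose they cover at least half of $\frac12B$. Then (4.3) and $h_T^2\ge|T|$ show that their contribution is at least $c|A|^2\sum|T|^2\ge c|A|^2R^4/N_B$.

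Otherwise, half of $\frac12B$ is covered by triangles that leave $B$. For those we have $\operatorname{diam}E\ge R/2$, so they contribute at least $c|A|^2R^4$. In either case

$$\int_B|\nabla(\varphi-v_h)|^2\ge\frac{c\,\alpha_B^2}{1+N_B}.$$

Since $\sum_B(1+N_B)\le2N$, the Cauchy–Schwarz inequality completes the proof. ∎

## 5. Upper bounds

The analysis in [2, 16] assumes a bound on the area of the elements where $\bar u$ has a kink. Such an assumption would bring in another constant depending on the domain. We use instead the idea, found in Savaré [20], that truncation keeps the total mass of the second derivatives under control.

**Lemma 5.1.** *On the meshes of Lemma 4.2, every $q=Sf$ with $f\in L^2(\Omega)$ satisfies*

$$\|S(\Pi q-\Pi Q_hq)\|\le CA_2h^2\|f\|.$$

*Proof.* Let $\Phi$ be a mollification of $\Pi$, so that $0\le\Phi'\le1$ and $\int_{\mathbb R}|\Phi''|\le2$. Testing the equation for $q$ with $\int_0^q|\Phi''(t)|\,dt$ gives

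$$\int_\Omega|\Phi''(q)||\nabla q|^2\le2\|f\|_{L^1(\Omega)}.\tag{5.1}$$

In two dimensions $W^{2,1}(T)$ is embedded in $C(T)$. Hence the Bramble–Hilbert lemma yields

$$\Big|\int_T(g-g(x_T))\Big|\le Ch_T^2\|D^2g\|_{L^1(T)},$$

where $x_T$ is the centroid. For $T\subset\{\rho\ge h^3\}$ we apply this to $g=\Phi(q)$ and to $g=q$, and obtain

$$\int_T|Q_h\Phi(q)-\Phi(Q_hq)|\le Ch_T^2\int_T\big(|D^2q|+|\Phi''(q)||\nabla q|^2\big).$$

On the other elements, the left side is at most $\int_T|q-Q_hq|\le Ch^3\int_T|\nabla q|$. We sum over $T$, use (4.1), (5.1) and the Cauchy–Schwarz inequality, and let $\Phi\to\Pi$. The result is

$$\|Q_h\Pi q-\Pi Q_hq\|_{L^1(\Omega)}\le CA_2h^2\|f\|.$$

For any $g\in L^2(\Omega)$ we can write

$$(\Pi q-\Pi Q_hq,Sg)=(\Pi q-Q_h\Pi q,\,Sg-Q_hSg)+(Q_h\Pi q-\Pi Q_hq,\,Sg).$$

The first term is at most $Ch^2\|\nabla q\|\|\nabla Sg\|$. The second is at most $CA_2h^2\|f\|\|Sg\|_{L^\infty(\Omega)}$. The assertion follows from (2.1). ∎

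*Proof of Theorem 3.1.* Take a mesh from Lemma 4.2 and put

$$\hat u=\Pi(-Q_h\bar p/\nu),\qquad\hat y=S_h\hat u,\qquad\hat p=S_h(\hat y-y_d).$$

The operators $S_h$ are uniformly bounded on $L^2(\Omega)$. Lemma 5.1 with $f=(y_d-\bar y)/\nu$ and (4.1) therefore give

$$\|\bar y-\hat y\|+\|\bar p-\hat p\|\le CA_2h^2(1+\|y_d\|).$$

From $(\Pi s-\Pi t)^2\le(\Pi s-\Pi t)(s-t)$ and (3.1) we get

$$\nu\|\hat u-\bar u_h\|^2\le(\hat u-\bar u_h,\bar p_h-\bar p)=(\hat u-\bar u_h,\hat p-\bar p)-\|S_h(\hat u-\bar u_h)\|^2 .$$

Thus $\nu\|\hat u-\bar u_h\|\le\|\hat p-\bar p\|$, and this also bounds $\hat y-\bar y_h$ and $\hat p-\bar p_h$. Since $\nu\|\bar u-\tilde u_h\|\le\|\bar p-\bar p_h\|$, we arrive at

$$\mathcal E_h\le CA_2h^2(1+\|y_d\|).$$

For large $N$, choose $h^2=CA_1/N$ so that the mesh has at most $N$ elements. Propositions 2.5 and 2.6 provide the two asserted values of $A_1A_2$. ∎

## 6. Examples and lower bounds

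Let $\Lambda_1<\Lambda_2$ be the first two Dirichlet eigenvalues of $\Omega$, and let $\varphi>0$ be the first eigenfunction with $\|\varphi\|=1$. Our examples will satisfy

$$5\le\Lambda_1\le6,\qquad\Lambda_2\ge14.\tag{6.1}$$

Then (2.1) gives $\varphi\le C_*$ with an absolute constant $C_*$. The first two eigenvalues of the unit disc are $5.78\ldots$ and $14.68\ldots$, so (6.1) holds with strict inequalities whenever $B(0,0.99)\subset\Omega\subset B(0,1.01)$.

We begin with holes.

**Lemma 6.1.** *For every $k\ge1$ there is a polygon with $k$ holes, $3k$ reentrant corners and no angle below $\pi/2$ that satisfies (6.1) and contains finitely many disjoint nondegenerate discs for $\varphi$ with $\sum\alpha_B\ge ck$.*

*Proof.* Let $\Omega_0$ be the regular 24-gon inscribed in the unit circle. Fix distinct points $x_1,\dots,x_k\in B(0,1/2)$ and $r_0\le1/8$ such that the discs $B(x_l,2r_0)$ are disjoint. Remove from $\Omega_0$ closed equilateral triangles with centers $x_l$ and circumradius $\varepsilon$.

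Points have zero capacity. As $\varepsilon\to0$, the eigenvalues therefore tend to those of $\Omega_0$, and $\varphi$ tends in $L^2$ to the first eigenfunction of $\Omega_0$, see [19]. By interior estimates, the convergence is locally uniform away from the $x_l$. For small $\varepsilon$ we thus have (6.1), and $\varphi\ge c$ on each circle $\partial B(x_l,r_0)$ with an absolute $c$.

Fix $l$ and put $r=|x-x_l|$. The hole contains $B(x_l,\varepsilon/2)$. The maximum principle gives

$$\varphi\le C\tau,\qquad\tau\le4\,\frac{\log(2r/\varepsilon)}{\log(8/\varepsilon)}-\frac{r^2-\varepsilon^2/4}4 ,$$

because the last expression has Laplacian $-1$ and is nonnegative for $\varepsilon/2\le r\le4$. In particular, $\varphi\le C/|\log\varepsilon|$ on the circle $r=\varepsilon$.

Write $\varphi=U+V$, where $U$ is the logarithmic potential of $\Lambda_1\varphi$. Then $U$ is superharmonic and bounded in $C^1(B(0,2))$, while $V$ is harmonic and bounded for $\varepsilon<r<r_0$. The circular mean of $V$ has the form $\gamma\log r+\gamma'$. Since the circular mean of $U$ is nonincreasing, comparing $r=\varepsilon$ with $r=r_0$ yields

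$$\gamma\ge c/|\log\varepsilon|.$$

By Fourier expansion, $V$ differs from its circular mean by at most $C(r/r_0+\varepsilon/r)$ for $2\varepsilon\le r\le r_0/2$. Hence $\varphi-\gamma\log r$ is constant up to $O(\varepsilon^{1/3})$ for $\frac14\varepsilon^{2/3}\le r\le4\varepsilon^{1/3}$. Here the $O$-constants may depend on $r_0$. The Laplacian of this difference is $-\Lambda_1\varphi$, and $|\varphi|+r|\nabla\varphi|\le C$ in this region. Interior estimates give

$$r^2|D^2(\varphi-\gamma\log r)|=O(\varepsilon^{1/3})=o(\gamma)\qquad\text{for }\tfrac12\varepsilon^{2/3}\le r\le2\varepsilon^{1/3}.$$

For each $2^{-j}\in[\varepsilon^{2/3},\varepsilon^{1/3}]$, take a disc of radius $2^{-j}/10$ whose center has distance $2^{-j}$ from $x_l$. These discs are disjoint. Since $\partial^2\log r=-\frac12(x-x_l)^{-2}$, they are nondegenerate for small $\varepsilon$, with $\alpha_B=\gamma/200$. Each hole has at least $c|\log\varepsilon|$ of them. ∎

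The simply connected examples come from conformal maps defined by lacunary series, a classical device [18]. For the star-shaped one we use the Rudin–Shapiro type recursion of Fournier [9].

**Lemma 6.2.** *There is an absolute constant $\beta_0>0$ with the following property. For large $n$ and $\beta\in\{\beta_0,\beta_0/\sqrt n\}$, some simply connected polygon with at most $16^n$ vertices satisfies (6.1) and contains at most $16^n$ disjoint nondegenerate discs for $\varphi$ with*

$$\sum\alpha_B\ge c\beta n.$$

*Its angles tend uniformly to $\pi$ as $n\to\infty$. For $\beta=\beta_0/\sqrt n$ it is star-shaped with respect to $B(0,1/2)$.*

*Proof. Step 1: the conformal map.* For $\beta=\beta_0$ let $P_j(z)=z^{4^j}$. For $\beta=\beta_0/\sqrt n$ let $X_0=0$, $Y_0=1$ and, for $1\le j\le n$,

$$P_j=z^{4^j}Y_{j-1},\qquad X_j=X_{j-1}+n^{-1/2}P_j,\qquad Y_j=Y_{j-1}-n^{-1/2}z^{-4^j}X_{j-1}.$$

On the unit circle, $|X_j|^2+|Y_j|^2=(1+1/n)^j<4$. By induction, the exponents of $X_j$ lie in $[1,4^j]$, those of $Y_j$ lie in $(-4^j,0]$, and $Y_j$ has constant term one.

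In both cases, therefore, $P_j$ is a monic polynomial of degree $4^j$ with exponents in $(3\cdot4^{j-1},4^j]$, and $|P_j|\le2$ on the unit disc $\mathbb D$. Bernstein's inequality and the Schwarz lemma give $|P_j'(z)|\le2\cdot4^j|z|^{4^j/2}$. Put $P=\beta\sum_{j=1}^nP_j$. Summation and Cauchy's estimate yield

$$|P'(z)|\le C\beta\min\{4^n,(1-|z|)^{-1}\},\qquad|P''(z)|\le C\beta(1-|z|)^{-2}.\tag{6.2}$$

In particular, $|P(z)|\le C\beta_0|\log(1-|z|)|$. In the second case we also have $|P|=\beta_0|X_n|\le2\beta_0$.

Let $F(z)=\int_0^ze^{P}$. By Becker's criterion [5], $F$ is univalent in $\mathbb D$ if $(1-|z|^2)|zF''/F'|\le1$. We fix $\beta_0$ so small that this condition holds, that

$$|F'(z)|\le(1-|z|)^{-1/16},\qquad|F(z)-z|\le1/200,$$

and that $|F'-1|\le1/200$ in the second case.

*Step 2: the polygon.* Put $M=16^n$ and $\zeta_l=(1-100/M)e^{2\pi il/M}$. By (6.2), the oscillation of $P$ on $B(\zeta_l,20/M)$ is $O(4^{-n})$. Hence the maps

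$$z\mapsto\frac{F(\zeta_l+z(\zeta_{l+1}-\zeta_l))-F(\zeta_l)}{F(\zeta_{l+1})-F(\zeta_l)}$$

tend to the identity on $|z|\le3$, uniformly in $l$. By Rouché's theorem and Cauchy's estimate, their inverses tend to the identity in $C^1$ on $[0,1]$.

The preimage under $F$ of the segment $[F(\zeta_l),F(\zeta_{l+1})]$ is thus an arc from $\zeta_l$ to $\zeta_{l+1}$ with tangent vector $(1+o(1))(\zeta_{l+1}-\zeta_l)$. The argument increases strictly along it. Together these arcs form a Jordan curve in $\{50/M\le1-|z|\le150/M\}$. Let $D_n$ be its interior.

Then $\Omega:=F(D_n)$ is a simple polygon whose angles tend to $\pi$. Also $B(0,0.99)\subset\Omega\subset B(0,1.01)$, which gives (6.1). In the second case, $|F'-1|\le1/200$ implies $x\cdot\mathbf n(x)\ge1/2$ on every side, where $\mathbf n$ is the outer normal. So $\Omega$ is star-shaped with respect to $B(0,1/2)$.

*Step 3: the transplanted eigenfunction.* In $D_n$, the function $\psi=\varphi\circ F$ solves

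$$-\Delta\psi=g:=\Lambda_1|F'|^2\psi .$$

Extend $g$ by zero. Then $0\le g\le C(1-|z|)^{-1/8}$ and $\int g=\Lambda_1\int_\Omega\varphi\ge c$. Let $\psi_0\in H_0^1(\mathbb D)$ solve $-\Delta\psi_0=g$.

As $g$ is bounded in $L^4$, the function $\psi_0$ is bounded in $C^{1,1/2}(\bar{\mathbb D})$. Half of the mass of $g$ lies in a fixed smaller disc, where the Poisson kernel is bounded below. Therefore $|\nabla\psi_0|\ge c$ on $\partial\mathbb D$. The maximum principle gives $|\psi-\psi_0|\le C/M$ in $D_n$.

Consider a point $z$ with $t:=1-|z|\in[4^{-n}/2,\,2^{1-n}]$. On $B(z,t/2)\subset D_n$, the function $\psi$ differs from the affine Taylor polynomial of $\psi_0$ at $z$ by at most $Ct^{3/2}$. The interior gradient estimate gives $|\nabla\psi-\nabla\psi_0(z)|\le Ct^{1/2}$ on $B(z,t/4)$. Hence $|g|+t|\nabla g|\le Ct^{-1/8}$ there. With the interior Schauder estimate we obtain, for large $n$,

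$$c\le|\nabla\psi(z)|\le C,\qquad|D^2\psi(z)|\le Ct^{-1/2}.\tag{6.3}$$

*Step 4: the discs.* Let $n/2\le j\le n$ and $t=4^{-j}$. The coefficient of $z^{4^j}$ in $P$ is $\beta$. The mean of $|P'|$ on the circle $|z|=1-t$ is therefore at least

$$\beta t^{-1}(1-t)^{1/t-1}\ge\beta/(3t).$$

In view of (6.2), we have $|P'|\ge\beta/(4t)$ on a subset of this circle of length at least $c$. Choose a maximal $t$-separated set of points $z_*$ in that subset. It has between $c/t$ and $C/t$ elements.

The chain rule gives

$$(\partial^2\varphi)\circ F=\frac{\partial^2\psi-P'\,\partial\psi}{(F')^2},\qquad(\bar\partial\partial\varphi)\circ F=\frac{\bar\partial\partial\psi}{|F'|^2}.$$

Let $0<\kappa\le1/4$. By (6.2) and (6.3), the relative variations of $P'$, $F'$ and $\partial\psi$ on $B(z_*,\kappa t)$ are at most $C\kappa$. On the same disc,

$$|D^2\psi|\le Ct^{1/2}\beta^{-1}|P'(z_*)|,\qquad t^{1/2}\beta^{-1}\le C\sqrt n\,2^{-n/2}\to0.$$

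So for a small absolute $\kappa$ and large $n$, inequality (4.2) holds on $F(B(z_*,\kappa t))$ with

$$A=-P'(z_*)\,\partial\psi(z_*)/F'(z_*)^2 .$$

By Koebe's one-quarter theorem, this set contains a disc $B$ of radius $\kappa t|F'(z_*)|/4$. That disc is nondegenerate with $\alpha_B\ge c\beta t$.

The discs $B(z_*,\kappa t)$ are disjoint, also for different $j$, and hence so are their images. Each $j$ contributes at least $c\beta$ to $\sum\alpha_B$. The total number of discs is at most $C4^n\le16^n$. ∎

It remains to pass from the eigenfunction to the control problem.

*Proof of Theorem 3.2.* Choose $n$ with $16^n\le m<16^{n+1}$. For (3.3), take the polygon of Lemma 6.1 if $k\ge\log m$, and that of Lemma 6.2 with $\beta=\beta_0$ otherwise. For (3.4), take Lemma 6.2 with $\beta=\beta_0/\sqrt n$. Put

$$\sigma=1/\Lambda_1,\qquad e=\varphi-\Lambda_1S_h\varphi,\qquad\eta=\|\nabla e\|.$$

Once $N$ is at least the number of discs, Lemma 4.3 gives

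$$\eta^2\ge c(k+\log m)^2/N\qquad\text{or}\qquad\eta^2\ge c\log m/N,$$

respectively. It thus suffices to prove $\mathcal E_h\ge c\eta^2$. Galerkin orthogonality and the variational characterization of $\Lambda_1$ give

$$(e,\varphi)=\sigma\eta^2,\qquad\|e\|^2\le\sigma\eta^2\le1,\qquad\|S_h\|_{L^2\to L^2}\le\sigma.\tag{6.4}$$

Fix $s>0$, depending at most on $a$ and $b$, and set

$$y_d:=S\Pi(s\varphi)+\nu s\Lambda_1\varphi .$$

Then $\|y_d\|_{L^\infty(\Omega)}\le C$, and (3.1) is solved by $\bar u=\Pi(s\varphi)$ and $\bar p=-\nu s\varphi$. Subtracting the two adjoint equations, we find

$$\bar p-\bar p_h=-\nu se+S_h(\bar y-\bar y_h).\tag{6.5}$$

Taking the inner product with $\varphi$ gives $\nu s\sigma\eta^2\le\|\bar p-\bar p_h\|+\sigma\|\bar y-\bar y_h\|$. ∎

*Proof of Theorem 3.3.* We keep this notation and choose $s=b/(2C_*)$, so that $\bar u=s\varphi$ takes values in $[0,b/2]$. Put $\delta=\|\bar u-\tilde u_h\|$. We have to show $\eta^2\le C\delta$. Since $\eta^2\le6$, we may assume that $\delta$ is below any fixed positive constant.

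Let $q_h=-\bar p_h/\nu$, and note that $\|\nabla q_h\|\le C$. Wherever $q_h\ne\Pi q_h$, we have $|\bar u-\tilde u_h|\ge\min\{|a|,b/2\}$. This set therefore has measure at most $C\delta^2$. As $q_h-\Pi q_h\in H_0^1(\Omega)$, Sobolev's inequality gives

$$\|q_h-\Pi q_h\|\le C\|\nabla(q_h-\Pi q_h)\|_{L^1(\Omega)}\le C\delta .$$

Hence $\|\bar p-\bar p_h\|\le C\delta$, and

$$\|\bar u_h-Q_h\bar u\|=\|\Pi Q_hq_h-\Pi Q_h\bar u\|\le C\delta .$$

With $e_0=\varphi-Q_h\varphi$ and $v=\sigma e+S_he_0$, it follows that

$$\|\bar y-\bar y_h-sv\|\le C\delta.\tag{6.6}$$

From $S_h\varphi=\sigma(\varphi-e)$ and (6.4) we obtain

$$(v,\varphi)=\sigma^2\eta^2+\sigma\|e_0\|^2-\sigma(e_0,e)\ge\tfrac34\sigma^2\eta^2,\tag{6.7}$$

$$(v,\varphi-e)\ge\sigma^2\eta^2+\sigma\|e_0\|^2-2\sigma\|e_0\|\|e\|-\sigma\|e\|^2\ge\sigma^2\eta^2-2\sigma\|e\|^2.\tag{6.8}$$

We have $\|\bar y\|=s\sigma$. The assumption on the state error, together with (6.6) and (6.7), gives $\frac34\sigma\eta^2\le\frac1{100}+C\delta$. For small $\delta$ this means $\sigma\eta^2\le\frac1{50}$. Expanding $e$ in eigenfunctions and using (6.1), we get

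$$\|e\|^2\le(e,\varphi)^2+\frac{\eta^2}{\Lambda_2}\le\Big(\frac1{250}+\frac1{14}\Big)\eta^2\le\frac{\eta^2}{13}.$$

Finally, take the inner product of (6.5) with $\varphi$ and insert (6.6) and (6.8). Since $\sigma\ge1/6$,

$$C\delta\ge(v,\varphi-e)-\nu\eta^2\ge\Big(\sigma^2-\frac{2\sigma}{13}-\nu\Big)\eta^2\ge\Big(\frac1{468}-\frac1{1000}\Big)\eta^2.\qquad∎$$

**Remark 6.3.** The orders in Theorems 3.1 and 3.2 are also sharp for the operator norm $\|S-S_h\|_{L^2\to L^2}$. This follows from (4.1) and the identity $((S-S_h)\varphi,\varphi)=\sigma^2\eta^2$.

Moreover, Definition 2.1 implies $\|D^2Sf\|_{L^1(\Omega)}\le(A_1A_2)^{1/2}\|f\|$, while $\int_B|D^2\varphi|\ge c\alpha_B$ on every nondegenerate disc. The worst-case constant in this regularity estimate therefore has order $k+\log m$ for $k\le m/3$. For polygons that are star-shaped with respect to $B(0,1/2)$ it has order $\sqrt{\log m}$. The latter is a quantitative counterpart for polygons of the example in [15]. A related growth law for derivatives of finite Blaschke products is due to Baranov and Kayumov [4].
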